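# A Short Proof of the Error Bound for Causal Order Discovery in Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Wu, Zhu, Hayashi and Chiribella gave an algorithm that finds the causal order of a low-rank quantum comb by repeatedly removing a last tooth. This article proves its guarantee from two elementary lemmas. The argument runs in the Hilbert–Schmidt norm and uses the rank once, at the end. It lowers the factor $n^{11}d^{12}$ in the query bound to $n^7d^4$, where $n$ is the number of teeth and $d$ is the dimension of a wire. One clause of the original theorem, that the algorithm never reaches a dead end, is false, as a three-qubit example shows. Everything else in the theorem is proved here for the unchanged algorithm. A backtracking variant handles every comb covered by the original statement with still fewer queries, although its classical search can take exponential time.

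## I. Introduction

A quantum network receives and emits systems in some order, and this order determines which parties can signal to which. Causal order discovery is the task of recovering the order from the behaviour of the network. A quantum formulation of causal discovery appears in Ref. [3], and Ref. [4] gives an algorithm that starts from a complete classical description of the process.

Ref. [1] treats the process as a black box. Its main result, Theorem 1 there, concerns a comb with $n$ unitary teeth, wires of dimension $d$, and a memory of dimension $d_M$. It states that, with probability $1-\kappa_0$, a greedy algorithm returns an order with trace-norm error at most $\varepsilon_0$, using

$$T=O\!\left(n^{11}d^{12}d_M^2\,\varepsilon_0^{-8}\lambda_{\min}^{-2}\log(nd/\kappa_0)\right)\tag{1}$$

queries and processing time $O(Tn\log d)$. Here $\lambda_{\min}$ depends only on the probe states.

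The proof there goes through seven lemmas. It converts each test into a trace-norm estimate by way of the diamond norm, and joins the estimates by repeated use of Uhlmann's theorem. The conversions need a rank bound on every intermediate channel. That bound (Lemma 10 of Ref. [1]) is derived from exact independence, whereas the tests certify only approximate independence. The subsequent Ref. [2] works under an additional hypothesis: either a minimum strength of correlations, or approximately low rank of the intermediate states.

In this article, the errors are added before any norm is converted. Restoring an input shrinks the Hilbert–Schmidt error by a factor $\sqrt d$, and restoring an output enlarges it by at most the same factor. The errors therefore just add up, and only the rank of the original channel matters. No intermediate rank bound, diamond norm or fidelity estimate is needed. The complete proof is Appendix A.

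The statement itself needs one correction. Ref. [1] takes for granted that removing an accepted tooth leaves a comb. This can fail, and **the theorem as printed is false** (Section IV A). Theorem 1 below proves the error, query and time bounds without that premise. Whenever the premise holds, it gives the whole original conclusion with a smaller query bound. Theorem 2 covers the remaining combs, at the price of a longer classical search.

## II. Preliminaries

Let $\mathcal C$ be a channel with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, all of dimension $d\ge2$. Write $C$ for its normalized Choi state and $\omega=I/d$ for the maximally mixed state of a wire. The Kraus rank of $\mathcal C$ is the rank of $C$.

For a set $W$ of wires, the *reduced channel* $\mathcal C_W$ feeds $\omega$ into the inputs outside $W$ and discards the outputs outside $W$. Its Choi state is the marginal $C_W$, with $C_\emptyset=1$.

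**Definition 1.** The *defect* of an input $A$ and an output $B$ in $W$ is

$$\Delta(W;A,B):=C_{W\setminus\{B\}}-C_{W\setminus\{A,B\}}\otimes\omega_A .$$

A *comb* with order $(A_1,B_1),\dots,(A_n,B_n)$ is a sequence of channels, called teeth, connected by a memory. The $k$-th tooth receives $A_k$ and emits $B_k$. We call the Choi state of such a comb a *comb state*.

**Proposition 1** [5]. *Let $D$ be a state, and let $D_k$ be its marginal on $A_1B_1\dots A_kB_k$. Then $D$ is a comb state if and only if*

$$\operatorname{Tr}_{B_k}D_k=D_{k-1}\otimes\omega_{A_k}\qquad(k=1,\dots,n).$$

An order of the wires *has error at most $\varepsilon_0$* if $\|C-D\|_1\le\varepsilon_0$ for some comb state $D$ with that order.

Fix an informationally complete set of probe states $\psi_1,\dots,\psi_{d^2}$ on one wire. Its frame operator is $F=\sum_b|\psi_b\rangle\!\rangle\langle\!\langle\psi_b|$, where $|\psi\rangle\!\rangle$ is the vector of matrix entries of $\psi$. Let $\lambda_{\min}>0$ be the least eigenvalue of $F$. Since $\operatorname{Tr}F\le d^2$, we have $\lambda_{\min}\le1$.

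We use the following standard facts about the trace norm $\|\cdot\|_1$ and the Hilbert–Schmidt norm $\|\cdot\|_2$.

1. $\|PQ\|_1\le\|P\|_2\|Q\|_2$ and $\|P\|_1\le\sqrt{\operatorname{rank}P}\,\|P\|_2$.
2. $\|PP^\dagger\|_2=\|P^\dagger P\|_2$. Also, $0\le P\le Q$ implies $\|P\|_2\le\|Q\|_2$.
3. The map $J\mapsto(\operatorname{Tr}_AJ)\otimes\omega_A$ is the Hilbert–Schmidt orthogonal projection onto the operators of the form $Z\otimes I_A$.
4. If $PP^\dagger\le QQ^\dagger$, then $P=QK$ for some $K$ with $KK^\dagger\le I$. This is Douglas's lemma [6]. For matrices, take $K=Q^+P$, where $Q^+$ is the pseudoinverse.

## III. Efficiency and correctness of the greedy algorithm

The SWAP test [7] on states $\rho$ and $\sigma$ returns a random sign with mean $\operatorname{Tr}\rho\sigma$. By Hoeffding's inequality, the average of

$$\lceil2t^{-2}\ln(2/\kappa)\rceil\tag{2}$$

independent signs is within $t$ of their mean, except with probability $\kappa$.

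The setting and the algorithm are those of Ref. [1].

**Assumption 1.** In some unknown order, $\mathcal C$ is a comb with unitary teeth. Its memory has dimension $d_M$, starts in a pure state, and is discarded at the end.

Since only the memory is discarded, the assumption implies $\operatorname{rank}C\le d_M$.

> **Algorithm 1** [1], with threshold $\delta$ and confidence parameter $\kappa$.
>
> Start with the set $W$ of all wires and an empty list. Repeat the following steps $n$ times, then output the list.
>
> 1. Scan the pairs $(A_i,B_j)$ in $W$ in lexicographic order of $(i,j)$. For each pair, prepare $\rho_b$ by running $\mathcal C_W$ with $\psi_b$ in $A_i$ and halves of maximally entangled pairs in the other inputs, and discarding $B_j$.
> 2. Estimate $\|\rho_b-\rho_1\|_2^2=\operatorname{Tr}\rho_b^2+\operatorname{Tr}\rho_1^2-2\operatorname{Tr}\rho_1\rho_b$ for each $b\ge2$. Each trace is obtained by SWAP tests with accuracy $\delta/4$ and failure probability $\kappa$. The pair *passes* if no estimated squared distance exceeds $\delta$.
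> 3. Delete the first passing pair from $W$ and put it at the front of the list. If no pair passes, halt and report that $\mathcal C_W$ is not a comb.

The guarantee is the following theorem, proved in Appendix A.

**Theorem 1.** *Let $\mathcal C$ satisfy Assumption 1, or merely have Kraus rank at most $d_M$. Run Algorithm 1 with*

$$\delta=\frac{\lambda_{\min}\eta^2}{2},\qquad\kappa=\frac{\kappa_0}{2n^3d^2},\qquad\text{where}\quad\eta:=\frac{\varepsilon_0^2}{16\,n\sqrt{d\,d_M}} .\tag{3}$$

*It makes*

$$T=O\!\left(n^{7}d^{4}d_M^2\,\varepsilon_0^{-8}\lambda_{\min}^{-2}\log(nd/\kappa_0)\right)\tag{4}$$

*queries and takes processing time $O(Tn\log d)$. With probability at least $1-\kappa_0$, both of the following hold:*

1. *Any order that it outputs has error at most $\varepsilon_0$.*
2. *It does output an order, unless it reaches a reduced channel that is not a comb in any order.*

The exception in part 2 is the case overlooked in Ref. [1]. The next section shows that it cannot be removed.

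## IV. Causal order discovery in the presence of dead ends

### A. Limitation of the greedy algorithm

**Proposition 2.** *There is a channel satisfying Assumption 1, with $n=3$ and $d=d_M=2$, on which Algorithm 1 never outputs an order with error below $1$, for any $\delta>0$ and any $\kappa$.*

*Proof.* Start with a memory qubit in $|0\rangle$. The first and third teeth swap the input with the memory. The second tooth applies a controlled-$Z$ gate and then swaps. The resulting channel emits $|0\rangle$ on $B_1$, applies controlled-$Z$ from $A_1A_2$ to $B_2B_3$, and discards $A_3$.

The Pauli products $X_{A_1}Z_{A_2}X_{B_2}$ and $Z_{A_1}X_{A_2}X_{B_3}$ have mean $1$ in $C$. By Proposition 1, a Pauli product has mean $0$ in a comb state whenever the latest wire it acts on is an input. So in an order with error below $1$, both $A_1$ and $A_2$ precede both $B_2$ and $B_3$. The last tooth must then be $(A_3,B_2)$ or $(A_3,B_3)$.

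The algorithm scans $(A_3,B_1)$ before these two pairs. For that pair all the $\rho_b$ are the same pure state, so every SWAP test returns $+1$ and the pair passes with certainty. Neither correct last tooth is ever chosen. ∎

### B. Backtracking based on purities

A dead end can be escaped by backtracking, and this needs no further queries. By fact 3 and Pythagoras,

$$\|\Delta(W;A,B)\|_2^2=p(W\setminus\{B\})-\tfrac1d\,p(W\setminus\{A,B\}),\qquad p(S):=\operatorname{Tr}C_S^2 .\tag{5}$$

All the purities $p(S)$ can be estimated from the same data, using the parallel SWAP test (see Ref. [8]).

> **Algorithm 2**, with $\eta$ as in Eq. (3).
>
> 1. Repeat $N=\lceil32\eta^{-4}\ln(2\cdot4^n/\kappa_0)\rceil$ times: prepare two copies of $C$, run a separate SWAP test on each wire $w$, and record its sign $s_w$.
> 2. Whenever $p(S)$ is needed, estimate it by the average of $\prod_{w\in S}s_w$. Allow the move from $W$ to $W\setminus\{A,B\}$ if the resulting estimate of Eq. (5) is at most $\eta^2/2$.
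> 3. Search depth first for allowed moves leading from the set of all wires to $\emptyset$, exploring no set twice. Output the removed pairs in reverse order.

The following theorem is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\kappa_0$, Algorithm 2 outputs an order with error at most $\varepsilon_0$. It makes*

$$2N=O\!\left(n^4d^2d_M^2\,\varepsilon_0^{-8}\,(n+\log\kappa_0^{-1})\right)$$

*queries. Its processing time is $O(Nn\log d+Nn^2q)$, where $q\le4^n$ is the number of sets explored.*

Thus the success probability, error and query bound claimed in Ref. [1] are attainable for every comb satisfying Assumption 1. The time bound claimed there is also met whenever $q=O(n^5)$. A run without dead ends has $q=n+1$.

## V. Discussion

The error bound rests on one property of combs: a low-rank state with small Hilbert–Schmidt defects is close to a comb state in trace norm (Lemma 1 in Appendix A). The step in its proof that turns an operator inequality into a nearby dominated operator is in the spirit of the Datta–Renner lemma [9, 10]. Completing a subnormalized operator to a comb is a standard device [5]. The use of the frame operator and the statistics of the tests follow Ref. [1]. The simplification comes from carrying the error as a matrix $E$ and bounding $\|EE^\dagger\|_2$, for which the dimension factors cancel.

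This article does not decide whether some other algorithm meets the time bound of Ref. [1] on every comb. Appendix C shows that such an algorithm would decide whether a graph $(V,\mathcal E)$ has pathwidth at most $m$ in quantum time $4^m\operatorname{poly}(|V|)$. I know of no algorithm that fast; the best parameterized bound I know is $2^{O(m^2)}|V|$ [11]. This suggests that a better rule for choosing among passing pairs will not suffice, but it is not a proof of impossibility.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $C$ be a state of rank at most $r$, with marginals $C_k$ on $A_1B_1\dots A_kB_k$. Suppose that each defect $\Delta_k:=\operatorname{Tr}_{B_k}C_k-C_{k-1}\otimes\omega$ satisfies $\|\Delta_k\|_2\le\eta$. Then there is a comb state $D$ with*

$$\|C-D\|_1\le4\big(n\eta\sqrt{dr}\big)^{1/2}.$$

*Proof.* We show by induction on $k$ that every matrix $X$ with $XX^\dagger=C_k$ splits as $X=Y+E$, where

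$$YY^\dagger\le D\ \text{ for some $k$-tooth comb state }D,\qquad\|EE^\dagger\|_2\le k\sqrt d\,\eta .\tag{A1}$$

For $k=0$, take $Y=X$, $E=0$ and $D=1$.

Let $k\ge1$. A matrix $Z$ of the same shape as $X$ consists of $d$ blocks of rows, $Z_b=\langle b|_{B_k}Z$. Placing them side by side defines a linear bijection $Z\mapsto\hat Z=[\,Z_1\ \cdots\ Z_d\,]$, with $\hat Z\hat Z^\dagger=\operatorname{Tr}_{B_k}ZZ^\dagger$. The matrix $Z^\dagger Z$ is the sum of the $d$ diagonal blocks of $\hat Z^\dagger\hat Z$. Hence, by Cauchy–Schwarz and fact 2,

$$\|ZZ^\dagger\|_2=\|Z^\dagger Z\|_2\le\sqrt d\,\|\hat Z^\dagger\hat Z\|_2=\sqrt d\,\|\operatorname{Tr}_{B_k}ZZ^\dagger\|_2 .\tag{A2}$$

The induction hypothesis gives a splitting $\sqrt{C_{k-1}}=Y'+E'$ and a comb state $D'$. Since $\hat X\hat X^\dagger\le C_{k-1}\otimes\omega+|\Delta_k|$, fact 4 gives a matrix $K$ with $KK^\dagger\le I$ and

$$\hat X=\big[\,\sqrt{C_{k-1}}\otimes\sqrt\omega\quad|\Delta_k|^{1/2}\,\big]K .$$

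Define the splitting $X=Y+E$ by

$$\hat Y=\big[\,Y'\otimes\sqrt\omega\quad0\,\big]K,\qquad\hat E=\big[\,E'\otimes\sqrt\omega\quad|\Delta_k|^{1/2}\,\big]K .$$

Because $KK^\dagger\le I$,

$$\operatorname{Tr}_{B_k}YY^\dagger\le D'\otimes\omega,\qquad\operatorname{Tr}_{B_k}EE^\dagger\le E'E'^\dagger\otimes\omega+|\Delta_k| .\tag{A3}$$

By the first inequality, the operator

$$D:=YY^\dagger+\big(D'\otimes\omega_{A_k}-\operatorname{Tr}_{B_k}YY^\dagger\big)\otimes\omega_{B_k}$$

satisfies $D\ge YY^\dagger$. It also satisfies $\operatorname{Tr}_{B_k}D=D'\otimes\omega$, so it is a comb state. By the second inequality, Eq. (A2) and $\|\omega\|_2=1/\sqrt d$,

$$\|EE^\dagger\|_2\le\sqrt d\left(\frac{\|E'E'^\dagger\|_2}{\sqrt d}+\eta\right)\le k\sqrt d\,\eta .$$

This proves (A1).

Now take $k=n$ and choose $X$ with $r$ columns. Then $E$ also has $r$ columns, so fact 1 gives

$$\|E\|_2^2=\|EE^\dagger\|_1\le\sqrt r\,\|EE^\dagger\|_2\le n\eta\sqrt{dr}.$$

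We have $C-YY^\dagger=EX^\dagger+YE^\dagger$, with $\|X\|_2=1$ and $\|Y\|_2\le1$. Therefore $\|C-YY^\dagger\|_1\le2\|E\|_2$. The operator $D-YY^\dagger$ is positive and has the same trace as $C-YY^\dagger$, so its trace norm is also at most $2\|E\|_2$. Hence $\|C-D\|_1\le4\|E\|_2$. ∎

**Lemma 2.** *The states $\rho_b$ that Algorithm 1 prepares for a pair $(A,B)$ in $W$ satisfy*

$$\lambda_{\min}\|\Delta(W;A,B)\|_2^2\le\max_b\|\rho_b-\rho_1\|_2^2 .$$

*They are all equal if $\Delta(W;A,B)=0$.*

*Proof.* By construction $\rho_b=\mathcal P(\psi_b)$, where $\mathcal P$ is the channel with input $A$ and Choi state $J=C_{W\setminus\{B\}}$. If the defect vanishes, then $\mathcal P$ is constant, which gives the second claim.

Let $L$ be the matrix of the map $Z\mapsto\mathcal P(Z)-\operatorname{Tr}[Z]\rho_1$ in the bases of matrix units. Its entries are those of $d\,(J-\rho_1\otimes\omega)$, rearranged. Thus

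$$\lambda_{\min}d^2\,\|J-\rho_1\otimes\omega\|_2^2=\lambda_{\min}\operatorname{Tr}LL^\dagger\le\operatorname{Tr}LFL^\dagger=\sum_{b=1}^{d^2}\|\rho_b-\rho_1\|_2^2 .$$

Finally, $\|\Delta(W;A,B)\|_2\le\|J-\rho_1\otimes\omega\|_2$ by fact 3. ∎

*Proof of Theorem 1.* The algorithm estimates at most $2n^3d^2$ traces, each from fresh queries. With probability at least $1-\kappa_0$, all of them are accurate to $\delta/4$, so every squared distance is accurate to $\delta$. Assume this event.

A passing pair then has $\|\rho_b-\rho_1\|_2^2\le2\delta=\lambda_{\min}\eta^2$ for all $b$. By Lemma 2, its defect has norm at most $\eta$. If an order is output, relabel the wires in that order. The defects of the chosen pairs are then the $\Delta_k$ of Lemma 1, so the error is at most $4(n\eta\sqrt{d\,d_M})^{1/2}=\varepsilon_0$. This proves part 1.

If the current reduced channel is a comb in some order, its last tooth has zero defect. By Lemma 2, the estimated squared distances for that pair are at most $\delta$, so the scan finds a passing pair. This proves part 2.

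By Eq. (2), the number of queries is $O(n^3d^2\delta^{-2}\log(2/\kappa))$. Substituting $\delta=\lambda_{\min}\varepsilon_0^4/(512\,n^2d\,d_M)$ gives Eq. (4). Processing time is counted as in Ref. [1]: each SWAP test acts on $O(n\log d)$ qubits and uses $O(n\log d)$ gates. The total is $O(Tn\log d)$. ∎

## Appendix B: Proof of Theorem 2

The SWAP tests on different wires measure commuting swap operators. Their product over $S$ swaps the two copies of $S$, so $\prod_{w\in S}s_w$ is a sign with mean $p(S)$. Apply Eq. (2) and a union bound over the $4^n$ sets of wires. With probability at least $1-\kappa_0$, every purity is estimated to within $\eta^2/4$, and so every instance of Eq. (5) is estimated to within $\eta^2/2$.

On this event, every move with zero defect is allowed. The true order therefore supplies a path to $\emptyset$, and the search finds some path. Every allowed move has a defect of norm at most $\eta$, so Lemma 1 bounds the error by $\varepsilon_0$.

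Collecting the data takes $2N$ queries and $O(Nn\log d)$ gates. At an explored set $W$, one sample's product over $W$ takes $O(n)$ operations. Each of the $O(n^2)$ products with one or two wires removed then takes $O(1)$ more. The cost per set is $O(Nn^2)$. ∎

## Appendix C: Relation to pathwidth

This appendix supports the remark in Section V and is not used in either theorem.

For a set $S$ of vertices of a graph $(V,\mathcal E)$, let $\Gamma(S)$ consist of $S$ and its neighbours. The graph has pathwidth at most $m$ if and only if its vertices can be listed as $v_1,v_2,\dots$ with

$$|\Gamma(\{v_1,\dots,v_t\})|\le t+m\quad\text{for all }t.\tag{C1}$$

This is the characterization by vertex separation [12], read in reverse order. The schedule of inputs and outputs below parallels the schedule of introduced and removed vertices in Ref. [13].

Take $m\le|V|$, and consider the following channel on $n=|V|+m$ qubits. It carries a qubit from $A_v$ to $B_v$ for each vertex $v$, applying controlled-$Z$ along every edge. It also discards $m$ extra inputs and emits $m$ extra outputs in $|0\rangle$.

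If (C1) holds, this channel satisfies Assumption 1 with $d_M=2^m$. Read the vertex inputs in the order in which they enter $\Gamma(\{v_1,\dots,v_t\})$, followed by the extra inputs. The first $m$ teeth emit the blank memory qubits. By tooth $m+t$, the vertex $v_t$ and all its neighbours have been read. That tooth applies the remaining gates at $v_t$ and emits $B_{v_t}$.

Conversely, take any order with error below $1$. The product $X_{A_v}X_{B_v}\prod_{u:\,uv\in\mathcal E}Z_{A_u}$ has mean $1$ in $C$. As in Proposition 2, the inputs of $v$ and of its neighbours must precede $B_v$. The $t$-th vertex output occurs no later than tooth $t+m$, so the order of the vertex outputs satisfies (C1).

Suppose an algorithm met all the claims of Theorem 1 of Ref. [1]. Run it on this channel with $\varepsilon_0=1/2$ and $\kappa_0=1/3$, stop it at its time bound, and check (C1) on its output. By Eq. (1), this decides whether the pathwidth is at most $m$, with bounded error, in quantum time $4^m\operatorname{poly}(|V|)$.
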